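# SHORT PROOFS OF MONOTONICITY CRITERIA FOR GENERALISED CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Luc proved that a lower semicontinuous function on a Banach space is strictly convex if its Clarke subdifferential is strictly monotone and everywhere nonempty. We prove this by one application of Ekeland's principle, with no mean value theorem. His criteria for pseudoconvexity and for strict and semistrict quasiconvexity are also reproved, two of them in a necessarily corrected form.

## 1. Introduction

Consider a lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ on a real topological vector space. Its upper and lower Dini derivatives $f'_+(x,v)$ and $f'_-(x,v)$ are the upper and lower limits of $(f(x+tv)-f(x))/t$ as $t\downarrow0$. Both are set to $-\infty$ when $x\notin\operatorname{dom}f$. With $a,b$ ranging over distinct points of $\operatorname{dom}f$, we call $f$

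(i) quasiconvex if $f(a)\le f(b)$ implies $f\le f(b)$ on $(a,b)$;

(ii) strictly quasiconvex if $f(a)\le f(b)$ implies $f<f(b)$ on $(a,b)$;

(iii) semistrictly quasiconvex if $f(a)<f(b)$ implies $f<f(b)$ on $(a,b)$;

(iv) pseudoconvex if $f(a)<f(b)$ implies $f'_+(b,a-b)<0$;

(v) strictly pseudoconvex if $f(a)\le f(b)$ implies $f'_+(b,a-b)<0$.

These agree with the definitions of Luc [12], because $f'_+(b,a-b)<0$ says exactly that $f(b+\lambda(a-b))\le f(b)-\lambda\beta$ for some $\beta>0$ and all small $\lambda>0$.

The paper [12] has six theorems and singles out none. We take as the main one its Theorem 2.1, on strict convexity, and prove it in full as Theorem 2.2 below. Luc's proof first quotes the theorem that a monotone subdifferential forces convexity [3, 10], which is usually derived from Zagrodny's mean value theorem [14]. It then uses the local Lipschitz property of convex functions and Lebourg's mean value theorem.

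The closest later treatments of the difficult first step are those of Jules and Lassonde [8] and of Ivanov and Zlateva [7]. Both work in a tube around a segment, on which $f$ is bounded below. They keep a sequence of Ekeland points inside the tube, by distance penalties in [8] and by a barrier function in [7]. They then apply a sum rule and pass to the limit. Their results cover abstract subdifferentials, whereas we treat only Clarke's. The recent strict convexity criteria of [1] in Hilbert space start from a function already known to be convex.

From [7, 8] we keep the plan of deducing the subgradient inequality from a test for minimality. We also use a norm penalty, as was done for convex functions in [6]. The simplification is to apply Ekeland's principle to the *exponential* of the function, which is bounded below on the whole space and has the same directions of increase. One Ekeland point then suffices, and the tube, the barrier, the sequence and the sum rule are not needed. We have not seen this device used for this problem.

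Theorems 2.2, 2.3 and 3.4 of [12], on pseudoconvexity, all come from looking at a minimum point of $f$ on a segment. This is the first step in the proof of Diewert's mean value theorem ([4]; see [8, Lemma 3.1]), and no further step is required. Theorem 3.4 of [12] holds for upper Dini derivatives, but one implication is false for lower ones, as we show by an example. For completeness we also prove the density criteria, Theorems 3.1 and 3.3 of [12], the second of which needs a convex domain. For those two we claim self-contained proofs, not shorter ones.

## 2. Subdifferential criteria

In this section $X$ is a Banach space, except in Lemma 2.4, and $B(v,r)$ denotes a closed ball. For $x\in\operatorname{dom}f$ put

$$f^\uparrow(x;v)=\sup_{r>0}\ \limsup_{\substack{(y,\alpha)\to(x,f(x)),\ \alpha\ge f(y)\\ t\downarrow0}}\ \inf_{u\in B(v,r)}\frac{f(y+tu)-\alpha}{t}. \tag{1}$$

Clarke's subdifferential $\partial f(x)$ consists of the $x^*\in X'$ with $\langle x^*,\cdot\rangle\le f^\uparrow(x;\cdot)$. It is empty outside $\operatorname{dom}f$. It is *monotone* if $\langle x^*-y^*,x-y\rangle\ge0$ for all $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$, and *strictly monotone* if this inequality is strict whenever $x\ne y$.

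The main proof uses two textbook facts.

**(E)** (Ekeland [5].) Let $\Phi$ be lower semicontinuous and bounded below on a complete metric space, with $\Phi(a)$ finite, and let $\varepsilon>0$. There is a point $x$ such that $\Phi(x)\le\Phi(a)$ and $\Phi(y)\ge\Phi(x)-\varepsilon\,d(x,y)$ for all $y$.

**(S)** (Support formula; [13], [2, Section 2.9].) For $x\in\operatorname{dom}f$, the set $\partial f(x)$ is nonempty if and only if $f^\uparrow(x;0)>-\infty$. In that case $f^\uparrow(x;v)=\sup\{\langle x^*,v\rangle:x^*\in\partial f(x)\}$ for all $v$.

**LEMMA 2.1.** *Let $g:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, $a\in\operatorname{dom}g$, $b\in X$ and $\varepsilon>0$. There exist $x\in\operatorname{dom}g$ and $x^*\in\partial g(x)$ with*

$$\langle x^*,b-x\rangle\ge\varepsilon e^{-g(x)}\|b-x\|. \tag{2}$$

*If $g(a)<g(b)$ and $\varepsilon$ is small enough, they can be chosen with $x\neq b$, so that $\langle x^*,b-x\rangle>0$.*

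PROOF: Let $x$ be the point given by (E) for the nonnegative lower semicontinuous function

$$\Phi(y)=e^{g(y)}+3\varepsilon\|b-y\|.$$

If $g(a)<g(b)$ and $\varepsilon$ is small, then $\Phi(x)\le\Phi(a)<\Phi(b)$, so $x\ne b$.

Put $w=b-x$. For $u\in X$ and $0<t\le1$ we have $\|w-tu\|\le(1-t)\|w\|+t\|w-u\|$. Hence the inequality $\Phi(x+tu)\ge\Phi(x)-\varepsilon t\|u\|$ gives

$$e^{g(x+tu)-g(x)}\ge1+t\,p(u),\qquad p(u):=\varepsilon e^{-g(x)}\bigl(3\|w\|-3\|w-u\|-\|u\|\bigr). \tag{3}$$

Take $(y,\alpha)=(x,g(x))$ in the definition of $g^\uparrow$. Since $t^{-1}\log(1+tm)\to m$ as $t\downarrow0$, (3) shows that $g^\uparrow(x;v)\ge\inf_{B(v,r)}p$ for every $r>0$. As $p$ is continuous, $g^\uparrow(x;v)\ge p(v)$. Finally, $p(0)=0$ and $p(w)=2\varepsilon e^{-g(x)}\|w\|$, so (S) provides $x^*\in\partial g(x)$ satisfying (2). ∎

**THEOREM 2.2** ([12, Theorem 2.1]). *Let $f$ be lower semicontinuous on a Banach space. Strict convexity of $f$ implies strict monotonicity of $\partial f$. The converse holds when $\partial f(x)\ne\emptyset$ for every $x\in X$.*

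PROOF: Both directions pass through the subgradient inequality

$$f(a)\ge f(b)+\langle b^*,a-b\rangle\qquad\text{for all } a,b\in X,\ b^*\in\partial f(b). \tag{4}$$

Suppose $f$ is strictly convex, and let $a,b\in\operatorname{dom}f$. For $u=a-y$ and $t\le 1$, convexity bounds the quotient in (1) by $f(a)-\alpha$. Hence $f^\uparrow(b;a-b)\le f(a)-f(b)$, which gives (4). If $a\ne b$ and $m=(a+b)/2$, it follows that

$$\langle b^*,a-b\rangle\le2\bigl(f(m)-f(b)\bigr)<f(a)-f(b).$$

Exchanging $a$ and $b$ and adding gives strict monotonicity.

Conversely, suppose $\partial f$ is strictly monotone and everywhere nonempty. Fix $b^*\in\partial f(b)$ and put $g=f-b^*$. Directly from (1), $\partial g=\partial f-b^*$. Monotonicity therefore gives $\langle x^*,b-x\rangle\le0$ whenever $x^*\in\partial g(x)$. By Lemma 2.1, $b$ minimises $g$, and this is (4).

For $a\ne b$, put $m=(a+b)/2$ and choose $m^*\in\partial f(m)$. Two uses of (4), followed by strict monotonicity, give

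$$f(a)-f(b)\ge\langle m^*,a-m\rangle+\langle b^*,m-b\rangle>\langle b^*,a-b\rangle .$$

Given $x\ne y$ and $0<\lambda<1$, apply this at $b=\lambda x+(1-\lambda)y$, first with $a=x$ and then with $a=y$. Adding with weights $\lambda$ and $1-\lambda$ yields $\lambda f(x)+(1-\lambda)f(y)>f(b)$. ∎

The convexity theorem on which Luc's proof rests was not used above. It too follows from the lemma, by the envelope argument found in [7].

**COROLLARY 2.3** ([3, 10]). *A lower semicontinuous function on a Banach space with monotone Clarke subdifferential is convex.*

PROOF: We may assume $\operatorname{dom}f\ne\emptyset$. The second derivation of (4) used only monotonicity, so the affine functions $f(x)+\langle x^*,\cdot-x\rangle$ with $x^*\in\partial f(x)$ lie below $f$. We show that their supremum is $f$.

Given $b$ and a real number $\rho<f(b)$, choose $\delta>0$ with $f>\rho$ on $B(b,\delta)$. Apply Lemma 2.1 with $g=f$ and $\varepsilon=e^\rho/\delta$. If $x\in B(b,\delta)$, then $f(x)+\langle x^*,b-x\rangle\ge f(x)>\rho$. Otherwise this sum is at least $f(x)+e^{\rho-f(x)}\ge\rho+1$. ∎

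The two variants of the converse mentioned in [12] also follow. First, finiteness of $f$ can replace nonemptiness of $\partial f$. Indeed, $f$ is then finite, convex and lower semicontinuous, hence locally Lipschitz, so $\partial f$ is everywhere nonempty.

Second, the hypotheses and conclusion can be restricted to an open convex set $C$. To obtain (4) for $a,b\in C$, apply (E) on $U=[a,b]+B(0,r)$, with $r>0$ so small that $U\subset C$. For $u\in B(w,r)$ we have $x+tu\in U$, so (3) holds for these $u$. This still gives $g^\uparrow(x;w)\ge p(w)$, and $\partial g(x)$ is now nonempty by hypothesis.

We turn to pseudoconvexity. For an extended real valued bifunction $h$ and distinct points $x,y$ of a set $C$, consider

$$\min\{h(x,y-x),\,h(y,x-y)\}.$$

We call $h$ *quasimonotone* on $C$ if this number is always nonpositive, *strictly quasimonotone* if it is always negative, and *semistrictly quasimonotone* if it is negative whenever $f(x)\ne f(y)$. The same terms apply to $\partial f$, using $\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}$ for all $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$.

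**LEMMA 2.4.** *Let $f$ be lower semicontinuous on a real topological vector space, and let $C$ be convex. Suppose that $h(x,\cdot)$ is positively homogeneous and $h(x,\cdot)\ge f'_-(x,\cdot)$ for each $x\in C$. If $h$ is strictly (respectively, semistrictly) quasimonotone on $C$, then*

$$h(b,a-b)<0 \tag{5}$$

*for all distinct $a,b\in C\cap\operatorname{dom}f$ with $f(a)\le f(b)$ (respectively, $f(a)<f(b)$).*

PROOF: Since $f(a)\le f(b)$, the minimum of $f$ on $[a,b]$ is attained at some $x\ne b$. In the semistrict case we also have $f(x)<f(b)$. Minimality gives $h(x,b-x)\ge f'_-(x,b-x)\ge0$. The hypothesis then forces $h(b,x-b)<0$, and $a-b$ is a positive multiple of $x-b$. ∎

**THEOREM 2.5** ([12, Theorems 2.2 and 2.3]). *Let $f$ be Lipschitz on an open convex subset $C$ of a Banach space. If $\partial f$ is strictly quasimonotone on $C$, then $f$ is strictly pseudoconvex there. If $\partial f$ is semistrictly quasimonotone on $C$, then $f$ is pseudoconvex and semistrictly quasiconvex there.*

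PROOF: For Lipschitz functions [2, Proposition 2.1.2],

$$h(x,v):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}t=\max_{x^*\in\partial f(x)}\langle x^*,v\rangle. \tag{6}$$

Thus $h$ inherits either hypothesis from $\partial f$, and $h\ge f'_+$. Lemma 2.4 gives both pseudoconvexity assertions.

If (iii) failed for $a,b\in C$, then $f$ would attain its maximum over $[a,b]$ at some $z\in(a,b)$ with $f(z)>f(a)$. Taking $v=a-z$ and $y=z-tv$ in (6) would give $h(z,a-z)\ge0$, contrary to Lemma 2.4. ∎

## 3. Directional derivative criteria

Now $X$ is any real topological vector space, and $f$ is still lower semicontinuous. Call a nondegenerate segment *flat* if $f$ is finite and constant on it. For $v\ne0$, let $D(x,v)$ be the condition that $\{y\in[x,x+v]:f'_-(y,v)\ne0\}$ is dense in $[x,x+v]$. Part (a) of the next lemma is a case of Diewert's theorem [4], and part (b) is in [11].

**LEMMA 3.1.**

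(a) *If $f(a)<f(c)$, then $f'_-(x,c-a)>0$ for some $x\in[a,c)$.*

(b) *$f$ is quasiconvex if and only if $f'_-$ is quasimonotone.*

(c) *$D(x,v)$ holds if and only if $[x,x+v]$ contains no flat segment.*

PROOF: (a) Take $0<\varepsilon<f(c)-f(a)$. The function $f(a+t(c-a))-\varepsilon t$ attains its minimum over $[0,1]$ at some $t<1$. At the corresponding point $x$ we have $f'_-(x,c-a)\ge\varepsilon$.

(b) If $f$ is quasiconvex and $f(x)\le f(y)$, then $f'_-(y,x-y)\le0$. If $f$ is not quasiconvex, then $f(c)>\max\{f(a),f(b)\}$ for some $a,b$ and $c\in(a,b)$. Part (a) gives $x\in[a,c)$ and $y\in(c,b]$ for which $f'_-(x,y-x)$ and $f'_-(y,x-y)$ are both positive.

(c) A flat subsegment clearly violates $D(x,v)$. Conversely, suppose $D(x,v)$ fails. On some open interval $I\subset[0,1]$, the function $\varphi(t)=f(x+tv)$ is finite and has lower right derivative zero. By (a) it is nonincreasing there. The sets

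$$A_n=\{t\in I:\ \varphi(t)+t\le\varphi(s)+s\ \text{ for all } s\in I\cap(t,t+1/n)\}$$

cover $I$, and they are closed in $I$ by lower semicontinuity. By Baire's theorem, some $A_n$ contains an open interval $J$, which we may take of length less than $1/n$. On $J$ the function $\varphi(t)+t$ is nondecreasing, so $\varphi$ is Lipschitz there. The argument of (a) now applies to $-\varphi$ and shows that $\varphi$ is also nondecreasing on $J$. Hence it is constant on $J$. ∎

The passage to a subinterval in (c), which is absent from [12], is needed. The function equal to $1$ for $t<0$ and to $0$ for $t\ge0$ is lower semicontinuous and has right derivative zero everywhere.

**THEOREM 3.2** ([12, Theorems 3.1 and 3.3]). *Let $f$ be lower semicontinuous.*

(a) *$f$ is strictly quasiconvex if and only if $f'_-$ is quasimonotone and $D(x,v)$ holds for all $x$ and all $v\ne0$.*

(b) *Suppose $\operatorname{dom}f$ is convex. Then $f$ is semistrictly quasiconvex if and only if $f'_-$ is quasimonotone and, whenever $f(x)>f(x+v)$, the condition $D(x,\varepsilon v)$ holds for some $\varepsilon>0$.*

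PROOF: We use Lemma 3.1 to translate the conditions on $f'_-$ into quasiconvexity and the absence of flat segments.

(a) A strictly quasiconvex function is quasiconvex and has no flat segment. Conversely, let $f$ have these two properties, and suppose $f(c)=\max\{f(a),f(b)\}<\infty$ with $c\in(a,b)$. Neither $[a,c]$ nor $[c,b]$ is flat, so each contains a point where $f<f(c)$. This contradicts quasiconvexity.

(b) Assume (iii). Quasiconvexity is then Karamardian's observation [9]. It could fail only through $f(a)=f(b)<f(c)<\infty$ with $c\in(a,b)$. Lower semicontinuity would give $c'\in(c,b)$ with $f(c')>f(a)$, and (iii) would give both $f(c')<f(c)$ and $f(c)<f(c')$.

Next, if $f(x)>f(x+v)$, choose $\varepsilon\in(0,1)$ with $f>f(x+v)$ on $[x,x+\varepsilon v]$. By (iii) with $a=x+v$, this segment has no flat subsegment.

Conversely, suppose $f$ is quasiconvex and (iii) fails. Then $f(a)<f(b)=f(c)<\infty$ for some $a,b$ and $c\in(a,b)$. For $z\in[c,b]$ we have $f(z)\le f(b)=f(c)\le\max\{f(a),f(z)\}$, so $[c,b]$ is flat. Hence $D(b,\varepsilon(a-b))$ fails for every $\varepsilon>0$. ∎

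The assumption on the domain in (b) is not stated in [12], but it cannot be dropped. The function on $\mathbb R$ equal to $0$ on $\{0,1\}$ and to $+\infty$ elsewhere satisfies (iii) vacuously, while $f'_-(0,1)=f'_-(1,-1)=+\infty$.

**THEOREM 3.3** ([12, Theorem 3.4], corrected). *Let $f$ be lower semicontinuous, and let $h$ be either $f'_+$ or $f'_-$. Then $h$ is strictly (respectively, semistrictly) quasimonotone if and only if (5) holds for all distinct $a,b\in\operatorname{dom}f$ with $f(a)\le f(b)$ (respectively, $f(a)<f(b)$).*

*In particular, $f$ is strictly pseudoconvex (respectively, pseudoconvex) if and only if $f'_+$ is strictly (respectively, semistrictly) quasimonotone. In that case $f'_-$ has the same property.*

PROOF: Necessity of (5) is Lemma 2.4. For sufficiency, label the two given points so that $f(a)\le f(b)$. Then $h(b,a-b)<0$, by (5) if $f(b)$ is finite and by convention otherwise. The remaining assertions follow from (iv), (v) and $f'_-\le f'_+$. ∎

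Finally, we show that $f'_-$ cannot replace $f'_+$ in the characterisation of (iv) or (v), contrary to the statement in [12]. With $|\cdot|$ denoting Lebesgue measure, put

$$E=\bigcup_{k\ge1}\Bigl[\frac1{(2k+1)!},\frac1{(2k)!}\Bigr],\qquad \psi(s)=s^2+|E\cap[0,s]|,\qquad f(x)=\begin{cases}x,&x\ge0,\\-\psi(-x),&x<0.\end{cases}$$

This function is locally Lipschitz and strictly increasing on $\mathbb R$. The ratio $\psi(s)/s$ lies in $[0,1+s]$. It tends to $1$ along $s=1/(2k)!$ and to $0$ along $s=1/(2k+1)!$. Thus

$$f'_-(0,-1)=-1,\qquad f'_+(0,-1)=0.$$

Moreover, $f'_-(y,-1)=-1$ for $y>0$, and $f'_-(y,-1)\le2y<0$ for $y<0$. Hence $f'_-(y,x-y)<0$ whenever $x<y$, so $f'_-$ is strictly quasimonotone. But $f(-1)<f(0)$ and $f'_+(0,-1)=0$, so $f$ is not even pseudoconvex. The step that fails in [12] is inequality (12), whose proof treats a negative lower limit as a bound valid for all small $\lambda$.
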